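# Optimal lower bounds on rates of variable-basis approximation via covering numbers at many scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kůrková and Sanguineti proved that convex $n$-term approximation cannot have an exponent larger than $1/2+1/d$ when the basis has polynomial covering numbers and its symmetric convex hull contains an orthogonal sequence with norms of order $k^{-1/d}$. We determine the best possible lower bound in their theorem up to a constant factor. We do so for every regular growth of covering numbers below a critical exponential rate, for every bound on the sum of the coefficients, under a weaker capacity condition, and in Banach spaces of type $p$. We also give a necessary and sufficient condition for Makovoz's upper bound to have the exact order. The results are applied to perceptron networks.

**Keywords:** variable-basis approximation, rates of approximation, covering numbers, chaining, entropy of convex hulls, neural networks.

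# 1 Introduction

Functions of many variables arising in optimization and learning must usually be replaced by simpler ones. One way to limit the cost is to let the approximating functions depend on the target, choosing any $n$ of them from a large set $G$. By the theorem of Maurey (see [18]), Jones [9] and Barron [3], if $G$ is a bounded subset of a Hilbert space, then convex $n$-term combinations approximate its symmetric convex hull with worst-case error $\delta_n(G)=\mathcal O(n^{-1/2})$. Makovoz [14] improved this to $\mathcal O(n^{-1/2-1/d})$ when the $\varepsilon$-covering numbers of $G$ are $\mathcal O(\varepsilon^{-d})$.

Limits to such improvements were found for perceptrons by Barron [2] and Makovoz [14]. Kůrková and Sanguineti [10, Theorem 4.2] obtained one for general bases (see also [11]). They assumed that $G$ has polynomial covering numbers and that its hull contains an orthogonal sequence with norms of order $k^{-1/d}$, and concluded that the exponent of $\delta_n(G)$ is at most $\alpha=1/2+1/d$. Siegel and Xu [20, Theorem 10] replaced orthogonality by the entropy of the hull, comparing approximation by $n$ terms with coverings by about $2^{n\log n}$ balls. They also found the correct exponent for perceptrons [19], [20].

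These covering arguments round each basis function to the accuracy of the final approximation. For polynomial covering numbers they give lower bounds of order $(n\log n)^{-\alpha}$; see [16] for a recent instance. They do not decide whether the logarithm is necessary. For faster growth of covering numbers, they turn out to lose a power of $n$.

In this paper we find the optimal lower bound. Suppose that the covering numbers of $G$ are at most $A\varepsilon^{-d}e^{h(1/\varepsilon)}$, and allow coefficients whose absolute values sum to at most $M$. Under a mild regularity condition on $h$, we prove that the error is at least

$$c\,(nL)^{-\alpha},\qquad\text{where}\qquad L=\log M+h\big(Mn^{1/d}L^{\alpha}\big).$$

For each $h$ we construct one basis that attains this bound for all $n$ and $M$. In a Hilbert space, with $M=1$, this has three consequences.

- For covering numbers $\mathcal O(\varepsilon^{-d})$, the logarithm disappears and $\delta_n(G)\asymp n^{-\alpha}$. In this case our capacity condition is also necessary.
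- For polynomial growth of any higher degree, the order $(n\log n)^{-\alpha}$ is attained. Thus the logarithm cannot be removed under the original hypotheses.
- Polynomial growth can be relaxed to $\exp(\mathcal O(\varepsilon^{-\beta}))$ exactly when $\beta<1/\alpha$. The optimal exponent is then $\frac12+\frac1{d(1-\alpha\beta)}$, whereas rounding at one scale gives $\frac{\alpha}{1-\alpha\beta}$. As $d\to\infty$, the former tends to the Maurey–Jones–Barron exponent $1/2$ and the latter to $1/(2-\beta)$.

The lower bound combines two known tools. One is Maurey's sampling applied at many scales, used for entropy of convex hulls by Ball and Pajor [1] and by Carl, Kyrezi and Pajor [7]. The other is approximation by finite unions of subspaces, studied by Temlyakov [21], [22]. We use the number of terms only at one coarse scale, and control all finer scales through the sum of the coefficients.

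Section 2 fixes notation and recalls earlier results. Section 3 contains the covering estimates. Section 4 proves the lower bound and its optimality. Section 5 treats neural networks.

# 2 Rates of approximation with bounded coefficients

Let $(X,\|.\|)$ be a real Banach space, $G$ a nonempty bounded subset, and $s_G=\sup_{g\in G}\|g\|$. The unit ball in *$G$-variation* is $B_G=cl\,conv\,(G\cup-G)$. The *deviation* of a set $K$ from a set $Y$ is $\delta(K,Y)=\sup_{f\in K}\inf_{y\in Y}\|f-y\|$. For a positive integer $n$ and $M\ge1$, put

$$\Sigma_{n,M}(G)=\Big\{\sum_{i=1}^n w_ig_i:\ g_i\in G,\ \sum_{i=1}^n|w_i|\le M\Big\},\qquad \delta_{n,M}(G)=\delta\big(B_G,\Sigma_{n,M}(G)\big),$$

and $\delta_n(G)=\delta_{n,1}(G)$. If $conv_n$ denotes convex combinations of $n$ elements, then

$$conv_n(G\cup-G)\subseteq\Sigma_{n,1}(G)\subseteq conv_{n+1}(G\cup-G).$$

So all orders obtained below for $\delta_n(G)$ also hold for the deviation $\delta(B_G,conv_n(G\cup-G))$ studied in [10].

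The *covering number* $cov_\varepsilon(K)$ is the least number of closed balls of radius $\varepsilon$, centered in $K$, that cover $K$. Their centers form an *$\varepsilon$-net*. If $m$ balls of radius $\varepsilon$ with arbitrary centers cover $K$, then $cov_{2\varepsilon}(K)\le m$. For an integer $k\ge0$, the *entropy number* $e_k(K)$ is the infimum of all $\varepsilon$ such that $2^k$ balls of radius $\varepsilon$, with arbitrary centers, cover $K$.

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

The space $X$ has *type $p$*, $1<p\le2$, if there is a constant $T$ such that

$$E\Big\|\sum_iY_i\Big\|^p\le T^p\sum_iE\|Y_i\|^p \tag{2.1}$$

for every finite family of independent, finitely valued random vectors with mean zero (see [12, Chapter 9]). Hilbert spaces have type $2$, and $\mathcal L_q$ has type $\min(q,2)$ for $1<q<\infty$. Throughout, $X$ has type $p$, $d>0$ is a real number, and

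$$\theta=1-\frac1p,\qquad \alpha=\theta+\frac1d .$$

In this setting the Maurey–Jones–Barron bound reads $\delta_n(G)=\mathcal O(n^{-\theta})$ [18], [8]. We shall use the following theorem of Carl, Kyrezi and Pajor [7]; for Hilbert spaces see Carl [6].

**Theorem 2.1** *If $cov_\varepsilon(G)=\mathcal O(\varepsilon^{-d})$ as $\varepsilon\to0$, then $e_N(B_G)=\mathcal O(N^{-\alpha})$.*

For integer $d$, a set that is *not quickly vanishing with respect to $d$* has, for every positive integer $k$, at least $k^d$ elements of norm at least $1/k$. The result that we improve is [10, Theorem 4.2].

**Theorem 2.2** *Let $X$ be a Hilbert space. Suppose that $cov_\varepsilon(G)$ is bounded by a polynomial in $1/\varepsilon$, and that a multiple of $B_G$ contains an orthogonal set not quickly vanishing with respect to $d$. Then $\delta_n(G)=\mathcal O(n^{-\gamma})$ implies $\gamma\le\frac12+\frac1d$.*

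# 3 Covering estimates for $n$-term combinations and for balls in $G$-variation

The first lemma shows that many points at comparable distances cannot all be close to a few subspaces of low dimension.

**Lemma 3.1** *Let $P\subset X$ be a finite set whose mutual distances lie in $[\rho,b\rho]$, where $\rho>0$ and $b\ge1$. Let $V$ be a union of $Q$ affine subspaces of dimension at most $n$. If $card\,P>Q(4b+3)^n$, then $\delta(P,V)>\rho/4$.*

**Proof.** Otherwise, assign to each point of $P$ a point of $V$ within distance $\rho/4$. The assigned points have mutual distances in $[\rho/2,(b+\frac12)\rho]$. Within one subspace, the open balls of radius $\rho/4$ about them are disjoint and lie in a ball of radius $(b+\frac34)\rho$. Comparing volumes, each subspace contains at most $(4b+3)^n$ of these points. This contradicts the hypothesis. □

The second lemma is the main estimate. It rounds the basis functions only to accuracy $\eta$, yet describes their combinations to accuracy $\eta n^{-\theta}$.

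**Lemma 3.2** *Let $0<\beta<1/\theta$, $\eta>0$ and $H\ge1$. Let $n$ be a positive integer such that*

$$cov_{2^{-j}\eta}(G)\le n\exp(2^{\beta j}H),\qquad j=0,1,2,\dots \tag{3.1}$$

*Then there is a union $V$ of at most $e^{C_0nH}$ affine subspaces of dimension at most $n$ such that*

$$\delta(\Sigma_{n,1}(G),V)\le C_0\,\eta\,n^{-\theta}.$$

*The constant $C_0$ depends only on $p$, $T$ and $\beta$.*

**Proof.** Put $\gamma=(\beta+1/\theta)/2$, so that $\beta<\gamma<1/\theta$. Let $k_j=\lfloor2^{-\gamma j}n\rfloor$, and let $J\ge0$ be the largest index with $k_J\ge1$. Then $k_j\ge2^{-\gamma j}n/2$ for $j\le J$. Also $n<2^{\gamma(J+1)}$, whence

$$2^{-J}\le2n^{-\theta}. \tag{3.2}$$

Let $F_j$ be a minimal $2^{-j}\eta$-net in $G$, of cardinality $m_j$. For $j\ge1$, assign to each $u\in F_j$ a parent $\pi_j(u)\in F_{j-1}$ with $\|u-\pi_j(u)\|\le2^{1-j}\eta$. The set

$$\Delta_j=\{0\}\cup\{\pm(u-\pi_j(u)):u\in F_j\}$$

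has at most $2m_j+1$ elements.

Let $f=\sum_{i=1}^nw_ig_i\in\Sigma_{n,1}(G)$. Replace each $g_i$ by a nearest point of $F_J$, and follow the parents of that point back to $F_0$. Since $\sum|w_i|\le1$, telescoping gives

$$f=f_0+\sum_{j=1}^Jf_j+r,\qquad f_j\in conv\,\Delta_j\ \ (1\le j\le J),\qquad\|r\|\le2^{-J}\eta,$$

where $f_0$ is a linear combination of $n$ elements of $F_0$.

For $1\le j\le J$, let $z_j$ be the average of $k_j$ random elements of $\Delta_j$, each with mean $f_j$. Take all these random elements independent. Each differs from its mean by at most $2^{2-j}\eta$. By (2.1), some outcome satisfies

$$\Big\|\sum_{j=1}^J(z_j-f_j)\Big\|\le T\Big(\sum_{j=1}^Jk_j^{1-p}(2^{2-j}\eta)^p\Big)^{1/p}\le4T\eta\sum_{j=1}^J2^{-j}k_j^{-\theta}\le C\eta n^{-\theta},$$

because $\gamma\theta<1$. By (3.2), $f$ is then within $C\eta n^{-\theta}$ of $f_0+z_1+\dots+z_J$.

Accordingly, let $V$ be the union of all sets

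$$z_1+\dots+z_J+span\{u_1,\dots,u_n\},$$

where $u_1,\dots,u_n\in F_0$ and each $z_j$ is an average of $k_j$ elements of $\Delta_j$, repetitions being allowed. It remains to count these sets.

The number of unordered choices of $u_1,\dots,u_n$ is at most

$$\binom{m_0+n}{n}\le\big(e(1+m_0/n)\big)^n\le(2e^{1+H})^n .$$

The number of values of $z_j$ is at most

$$\binom{2m_j+k_j}{k_j}\le\big(e(1+2m_j/k_j)\big)^{k_j}\le\big(6e\,2^{\gamma j}\exp(2^{\beta j}H)\big)^{k_j}.$$

So the logarithm of the number of subspaces is at most

$$n(2+H)+n\sum_{j\ge1}2^{-\gamma j}\big(3+\gamma j+2^{\beta j}H\big)\le CnH,$$

because $\gamma>\beta$ and $H\ge1$. □

We say that $K\subset X$ has *capacity of order $\alpha$* if there are $a>0$ and $b\ge1$ such that, for every positive integer $N$, the set $K$ contains $2^N$ points whose mutual distances lie in $[aN^{-\alpha},\,baN^{-\alpha}]$. This property passes to supersets. The next lemma shows that it follows from the orthogonality hypothesis of Theorem 2.2.

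**Lemma 3.3** *Each of the following implies that $B_G$ has capacity of order $\alpha$:*

*(i) $X$ is a Hilbert space, $p=2$, and a multiple of $B_G$ contains an orthogonal set not quickly vanishing with respect to $d$;*

*(ii) for some $c>0$ and every $N$, $B_G$ contains the ball of radius $cN^{-\alpha}$ of an $N$-dimensional subspace;*

*(iii) $e_N(B_G)\asymp N^{-\alpha}$.*

*Conversely, capacity of order $\alpha$ implies $e_N(B_G)\ge cN^{-\alpha}$ for all $N\ge1$.*

**Proof.** Under (i), taking $k=\lceil N^{1/d}\rceil$ gives $N$ orthogonal elements of $B_G$ with norms at least $cN^{-1/d}$. By the Cauchy–Schwarz inequality, their symmetric convex hull contains the ball of radius $cN^{-1/d-1/2}$ of their span. So (i) implies (ii).

In an $N$-dimensional ball of radius $\rho$, a maximal $\rho/2$-separated set is a $\rho/2$-net. By comparison of volumes it has at least $2^N$ points. Their distances lie in $[\rho/2,2\rho]$, which settles (ii).

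Under (iii), let $c_1N^{-\alpha}<e_N(B_G)<c_2N^{-\alpha}$. A maximal $c_1(2N)^{-\alpha}$-separated subset of $B_G$ has more than $2^{2N}$ points. It is covered by $2^N$ balls of radius $c_2N^{-\alpha}$, and one of these contains $2^N$ of the points.

For the converse, $2^{N+1}$ points separated by $a(N+1)^{-\alpha}$ force $e_N(B_G)\ge\frac a2(N+1)^{-\alpha}$. □

The last lemma is an upper bound, needed to show that capacity is a necessary condition. Its proof is Beck's pigeonhole method of partial coloring [4], used to shorten a convex combination as in Matoušek [17]. For related bounds with unrestricted coefficients, see Li and Siegel [13].

**Lemma 3.4** *For every bounded $G$ and every positive integer $n$,*

$$\delta_n(G)\le3\sum_{i\ge1}e_{\lfloor(8/7)^in/12\rfloor}(B_G).$$

**Proof.** Let $f=\sum_{i=1}^mw_ig_i$ with $g_i\in G\cup-G$, $w_i\ge0$ and $\sum w_i\le1$. Put $k=\lfloor m/12\rfloor$ and take $\varepsilon>e_k(B_G)$. For $I\subseteq\{1,\dots,m\}$, set

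$$f_I=\sum_{i\in I}w_ig_i\in B_G,\qquad w_I=\sum_{i\in I}w_i\in[0,1].$$

Cover $B_G$ by $2^k$ balls of radius $\varepsilon$, and $[0,1]$ by $2^k$ intervals of length $2^{-k}$. At least $2^{m-2k}\ge2^{5m/6}$ sets $I$ share both a ball and an interval.

A Hamming ball of radius $m/4$ has at most $2^{m\mathcal H(1/4)}$ elements, where $\mathcal H$ is the binary entropy and $\mathcal H(1/4)<0.82<5/6$. Hence two of these sets, $I$ and $I'$, differ in more than $m/4$ indices. We may assume that $card\,(I'\setminus I)>m/8$.

The combination $f'=f+f_I-f_{I'}$ satisfies $\|f-f'\|\le2\varepsilon$. Its coefficients are nonnegative, fewer than $7m/8$ of them are nonzero, and their sum is at most $1+2^{-k}$. Dividing $f'$ by $1+2^{-k}$ moves it by at most $2^{-k}s_G$. This is at most $e_k(B_G)$, since $B_G$ contains every segment $[-g,g]$ with $g\in G$.

Now set $m_0=n$ and $m_i=\lceil8m_{i-1}/7\rceil$. An integer smaller than $7m_i/8$ is at most $m_{i-1}$, so we have shown that

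$$\delta\big(\Sigma_{m_i,1}(G),\Sigma_{m_{i-1},1}(G)\big)\le3e_{\lfloor m_i/12\rfloor}(B_G).$$

Sum over $i$, using $m_i\ge(8/7)^in$ and the density of $\bigcup_m\Sigma_{m,1}(G)$ in $B_G$. □

# 4 The lower bound and its tightness

Call $h:(0,\infty)\to[1,\infty)$ *admissible* if, for some $0<\beta<1/\alpha$,

$$h(t)\le h(\lambda t)\le\lambda^\beta h(t)\qquad(t>0,\ \lambda\ge1). \tag{4.1}$$

For $n,M\ge1$, the function $x\mapsto\big(\log M+h(Mn^{1/d}x^\alpha)\big)/x$ is continuous and strictly decreasing on $(0,\infty)$, from $\infty$ to $0$. So the equation

$$L=\log M+h\big(Mn^{1/d}L^\alpha\big) \tag{4.2}$$

has a unique positive solution $L=L(n,M)$. It is at least $1$ and is nondecreasing in both variables. Moreover,

$$0<x\le L(n,M)\quad\text{implies}\quad x\le\log M+h(Mn^{1/d}x^\alpha). \tag{4.3}$$

By (4.1) and (4.2), the ratio $\lambda=L(2n,2M)/L(n,M)\ge1$ satisfies $\lambda\le(1+2^{(1+1/d)\beta})\lambda^{\alpha\beta}$. As $\alpha\beta<1$, it follows that

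$$L(2n,2M)\le C\,L(n,M). \tag{4.4}$$

**Theorem 4.1** *Let $X$ have type $p$, let $h$ be admissible, and let $G$ be a bounded subset of $X$ such that*

*(1) for some $A\ge1$ and all $0<\varepsilon\le1$, $cov_\varepsilon(G)\le A\,\varepsilon^{-d}e^{h(1/\varepsilon)}$;*

*(2) $B_G$ has capacity of order $\alpha$.*

*Then, for every positive integer $n$ and every $M\ge1$,*

$$\delta_{n,M}(G)\ge c\,\big(n\,L(n,M)\big)^{-\alpha},$$

*where $c>0$ depends only on $p,T,d,\beta,A$ and the capacity constants $a,b$.*

**Proof.** Write $L=L(n,M)$. For $\tau\in(0,1]$, to be fixed at the end, put

$$\eta=\frac{\tau}{Mn^{1/d}L^\alpha}\le1.$$

The constants $C_1,C_2,c_1$ below do not depend on $\tau$, $n$ or $M$.

By (4.2), both $\log M$ and $h(Mn^{1/d}L^\alpha)$ are at most $L$. Hence (1) and (4.1) give, for every $j\ge0$,

$$\log\frac{cov_{2^{-j}\eta}(G)}n\le\log A+d\log\frac{2^j}\tau+d\log M+d\alpha\log L+\Big(\frac{2^j}\tau\Big)^\beta L\le C_1\Big(\frac{2^j}\tau\Big)^\beta L,$$

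with $C_1\ge1$. Thus (3.1) holds with $H=C_1\tau^{-\beta}L$. Also $\beta<1/\alpha<1/\theta$.

Apply Lemma 3.2 and dilate by $M$. We obtain a union $V$ of $Q\le\exp(C_0C_1\tau^{-\beta}nL)$ affine subspaces of dimension at most $n$, with

$$\delta(\Sigma_{n,M}(G),V)\le C_0M\eta n^{-\theta}=C_0\,\tau\,(nL)^{-\alpha}. \tag{4.5}$$

For a sufficiently large $C_2\ge1$, the integer $N=\lceil C_2\tau^{-\beta}nL\rceil$ satisfies $2^N>Q(4b+3)^n$. Lemma 3.1, applied to the $2^N$ points provided by (2), gives

$$\delta(B_G,V)\ge\frac a4N^{-\alpha}\ge c_1\,\tau^{\alpha\beta}(nL)^{-\alpha}. \tag{4.6}$$

By (4.5), (4.6) and the triangle inequality,

$$\delta_{n,M}(G)\ge\big(c_1\tau^{\alpha\beta}-C_0\tau\big)(nL)^{-\alpha}.$$

Since $\alpha\beta<1$, a small fixed $\tau$ makes the first factor positive. □

Next we show that this bound cannot be improved for any $h$, $n$ or $M$. We start from a self-similar convex set and add to the basis a net of each of its small copies. The approximant is found by adaptive splitting, in the manner of Birman and Solomyak [5].

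**Theorem 4.2** *For every $1<p\le2$, $d>0$ and admissible $h$, there is a countable set $G\subset\ell_p$ satisfying (1) and (2) of Theorem 4.1 such that, for every positive integer $n$ and every $M\ge1$,*

$$\delta_{n,M}(G)\le C\,\big(n\,L(n,M)\big)^{-\alpha}.$$

*If $p=2$ and $d$ is an integer, a multiple of $G$ contains an orthogonal set not quickly vanishing with respect to $d$.*

**Proof.** *Construction.* Index the coordinates of $\ell_p$ by finite binary words $v$, including the empty word. Write $|v|$ for length and $vw$ for concatenation. Let $u_v$ be the $v$-th unit vector multiplied by $2^{-|v|/d}$, and put

$$G_0=\{u_v\},\qquad K=B_{G_0}=\Big\{\sum_vx_vu_v:\ \sum_v|x_v|\le1\Big\}.$$

The linear map $U_v$ defined by $U_vu_w=u_{vw}$ multiplies all norms by $2^{-|v|/d}$ and maps $K$ into $K$.

We have $cov_\varepsilon(G_0)=\mathcal O(\varepsilon^{-d})$ and $cov_1(K)=1$. So Theorem 2.1 gives $\log cov_\varepsilon(K)\le C\varepsilon^{-1/\alpha}$ for all $\varepsilon>0$. With $\kappa=\min(1,d/2)$, we can therefore fix $R\ge1$ such that

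$$cov_{Rx^{-\alpha}}(K)\le e^{\kappa x}\qquad\text{for all }x>0. \tag{4.7}$$

For integers $j,s\ge0$, let $L_{j,s}=L(2^j,2^s)$. Let $W_{j,s}$ be an $RL_{j,s}^{-\alpha}$-net in $K$ with at most $e^{\kappa L_{j,s}}$ points. Define

$$G_{v,s}=2^{-s}U_vW_{|v|,s},\qquad G^*=G_0\cup\bigcup_{v,s}G_{v,s},\qquad G=\frac1{2R}\,G^*.$$

Since $G_0\subseteq G^*\subseteq K$, we have $B_{G^*}=K$.

*Capacity.* Order the words by length. The first $N$ vectors $u_v$ have norms at least $N^{-1/d}$, which proves the last assertion of the theorem. By Hölder's inequality, $K$ contains the ball of radius $N^{-1/d-\theta}$ of their span. So (2) follows from Lemma 3.3 (ii).

*Covering numbers.* Fix $0<\varepsilon\le1$. For a pair $(v,s)$, put $j=|v|$ and $r=2^{-s-j/d}$. If $r\le\varepsilon$, then $G_{v,s}$ lies in the ball of radius $\varepsilon$ about $0$. If $r>\varepsilon$, put

$$x=\min\{(r/\varepsilon)^{1/\alpha},\,L_{j,s}\}.$$

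Then $G_{v,s}$ is covered by at most $e^{\kappa x}$ balls of radius $R\varepsilon$. Indeed, if $x=L_{j,s}$, it has at most that many points. Otherwise, apply $2^{-s}U_v$ to the cover of $K$ given by (4.7).

Since $x\le L_{j,s}$ and $x^\alpha/r\le1/\varepsilon$, (4.3) yields

$$x\le s\log2+h(x^\alpha/r)\le s\log2+h(1/\varepsilon).$$

Thus $e^{\kappa x}\le2^{sd/2}e^{h(1/\varepsilon)}$.

For each $s$, at most $2(2^s\varepsilon)^{-d}$ words $v$ have $r>\varepsilon$. Likewise, at most $2\varepsilon^{-d}$ elements of $G_0$ have norm greater than $\varepsilon$. Hence $G^*$ is covered by at most

$$1+2\varepsilon^{-d}+\sum_{s\ge0}2(2^s\varepsilon)^{-d}\,2^{sd/2}e^{h(1/\varepsilon)}\le A\,\varepsilon^{-d}e^{h(1/\varepsilon)}$$

balls of radius $R\varepsilon$, where $A$ depends only on $d$. As $cov_\varepsilon(G)=cov_{2R\varepsilon}(G^*)$, condition (1) holds.

*Approximation.* It suffices to estimate $\delta_{n,M}(G^*)$. Fix integers $m,s\ge0$ and $f=\sum_vx_vu_v\in K$. Put $\mu_v=\sum_w|x_{vw}|$ and

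$$\mathcal T=\big\{v:\ |v|<m\ \text{ or }\ \mu_v^{\theta}\,2^{-|v|/d}>2^{-\alpha m}\big\}.$$

Every prefix of a word in $\mathcal T$ is in $\mathcal T$. A word of $\mathcal T$ of length $m+i$, $i\ge0$, has $\mu_v>2^{-m+i/(d\theta)}$. The masses $\mu_v$ of words of equal length sum to at most $1$, so there are at most $2^{m-i/(d\theta)}$ such words. Consequently $card\,\mathcal T\le C2^m$.

Let $\mathcal B$ consist of the words outside $\mathcal T$ all of whose proper prefixes are in $\mathcal T$. Then $card\,\mathcal B=card\,\mathcal T+1$, and each word outside $\mathcal T$ has exactly one prefix in $\mathcal B$. Therefore

$$f=\sum_{v\in\mathcal T}x_vu_v+\sum_{v\in\mathcal B}\mu_vU_vf_v,\qquad f_v\in K,\qquad\sum_{v\in\mathcal T}|x_v|+\sum_{v\in\mathcal B}\mu_v\le1.$$

Each $v\in\mathcal B$ has $|v|\ge m$. So there is $y_v\in W_{|v|,s}$ with $\|f_v-y_v\|\le RL_{m,s}^{-\alpha}$. Set

$$\tilde f=\sum_{v\in\mathcal T}x_vu_v+\sum_{v\in\mathcal B}(2^s\mu_v)\,\big(2^{-s}U_vy_v\big).$$

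This is a combination of at most $C_32^m$ elements of $G^*$, for a constant $C_3\ge1$, and its coefficients have absolute sum at most $2^s$. The errors belonging to different $v\in\mathcal B$ have disjoint supports. Using $p=1+\theta p$ and the definition of $\mathcal T$, we get

$$\|f-\tilde f\|^p\le R^pL_{m,s}^{-\alpha p}\sum_{v\in\mathcal B}\mu_v\big(\mu_v^\theta\,2^{-|v|/d}\big)^p\le R^p\,(2^mL_{m,s})^{-\alpha p}.$$

Given $M$, choose $s$ with $2^s\le M<2^{s+1}$. If $n\ge C_3$, choose $m$ with $C_32^m\le n<C_32^{m+1}$; the claimed bound follows from (4.4). If $n<C_3$, use a single element of $2^{-s}W_{0,s}$ with coefficient $2^s$. The error is then at most $RL_{0,s}^{-\alpha}$, and (4.4) applies again. □

Since $L(n,M)\to\infty$ as $M\to\infty$, Theorem 4.2 also shows that no lower bound for unrestricted coefficients follows from (1) and (2). For the usual rates of growth, the two theorems read as follows.

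**Corollary 4.3** *Let $B_G$ have capacity of order $\alpha$. Each hypothesis on the left implies the lower bound on the right, up to a constant independent of $n$ and $M$. In each row, some $G\subset\ell_p$ satisfying the hypotheses attains the bound for all $n$ and $M$.*

| $cov_\varepsilon(G)$ as $\varepsilon\to0$ | optimal lower bound on $\delta_{n,M}(G)$ |
|---|---|
| $\mathcal O(\varepsilon^{-d})$ | $\big(n\log(2M)\big)^{-\alpha}$ |
| $\mathcal O(\varepsilon^{-d}\log^q(1/\varepsilon))$, $q>0$ | $\big(n\,[\log(2M)+\log\log(3n)]\big)^{-\alpha}$ |
| $\mathcal O(\varepsilon^{-d-q})$, $q>0$ | $\big(n\log(2Mn)\big)^{-\alpha}$ |
| $\exp(\mathcal O(\varepsilon^{-\beta}))$, $0<\beta<1/\alpha$ | $M^{-\frac{\alpha\beta}{1-\alpha\beta}}\;n^{-\theta-\frac1{d(1-\alpha\beta)}}$ |

**Proof.** Write $\log^+t=\max(0,\log t)$. Take for $h(t)$, respectively,

$$1,\qquad B+q\log(1+\log^+t),\qquad B+q\log^+t,\qquad B\max(1,t)^\beta .$$

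For large $B$, these functions are admissible and (1) holds. The solutions of (4.2) have the orders $\log(2M)$, $\log(2M)+\log\log(3n)$, $\log(2Mn)$ and $(Mn^{1/d})^{\beta/(1-\alpha\beta)}$. □

By Lemma 3.3 (i), the third row contains Theorem 2.2. Its lower bound is the one given by the earlier counting arguments; the new fact in that row is that it is attained.

The range of $\beta$ in the last row cannot be enlarged. The convex set $K$ in the proof of Theorem 4.2 has capacity of order $\alpha$ and $\log cov_\varepsilon(K)=\mathcal O(\varepsilon^{-1/\alpha})$, while $\delta_1(K)=0$.

In the first row, which is the setting of Makovoz's upper bound, tightness can be characterized for each individual basis.

**Theorem 4.4** *Let $cov_\varepsilon(G)=\mathcal O(\varepsilon^{-d})$. Then $\delta_n(G)=\mathcal O(n^{-\alpha})$, and the following are equivalent:*

*(a) $\delta_n(G)\asymp n^{-\alpha}$;*

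*(b) $e_N(B_G)\ge cN^{-\alpha}$ for some $c>0$ and all $N\ge1$;*

*(c) $B_G$ has capacity of order $\alpha$;*

*(d) $\delta_{n,M}(G)\ge c\,(n\log(2M))^{-\alpha}$ for some $c>0$ and all $n,M\ge1$.*

**Proof.** Theorem 2.1 gives $e_k(B_G)\le C(k+1)^{-\alpha}$, and Lemma 3.4 then gives the upper bound. Hence (d) implies (a). Lemma 3.3 (iii) shows that (b) implies (c), and Corollary 4.3 shows that (c) implies (d).

Assume (a) and apply Lemma 3.4 with $n=12N$. A minimum of two numbers is at most their geometric mean, so

$$cN^{-\alpha}\le3\sum_{i\ge1}\min\big\{e_N(B_G),\ C(8/7)^{-\alpha i}N^{-\alpha}\big\}\le C\big(e_N(B_G)\,N^{-\alpha}\big)^{1/2}.$$

This proves (b). □

Finally, consider the exponent $1/2$ itself. Theorem 4.1 of [10] assumes polynomial covering numbers and an infinite orthonormal subset of a multiple of $B_G$. These assumptions are incompatible, because the first makes $B_G$ compact. The following statement can take its place.

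**Corollary 4.5** *Let $X$ be a Hilbert space, and let $\log cov_\varepsilon(G)=\mathcal O(\varepsilon^{-\beta})$ for some $0<\beta<2$. If $B_G$ contains an orthogonal sequence with norms $k^{-o(1)}$, then $\delta_n(G)=n^{-1/2-o(1)}$.*

**Proof.** Lemma 3.3 (i) applies for every integer $d$, and $\beta<1/\alpha$ for large $d$. Let $d\to\infty$ in the last row of Corollary 4.3, and combine the result with the Maurey–Jones–Barron bound. □

An orthogonal sequence with norms $(\log(k+1))^{-1/\beta}$ satisfies these hypotheses. The statement fails for $\beta=2$. The symmetric convex hull $G$ of an orthogonal sequence with norms $(\log(k+1))^{-1/2}$ has finite Gaussian width, so $\log cov_\varepsilon(G)=\mathcal O(\varepsilon^{-2})$ by Sudakov's inequality [12, Chapter 3]. Yet $\delta_1(G)=0$.

# 5 Application to perceptron networks

A *sigmoidal* is a bounded measurable function $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. An example is the Heaviside function $\vartheta$. For $D\ge2$ inputs, consider the basis

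$$P_D(\sigma)=\{x\mapsto\sigma(v\cdot x+v_0):\ v\in\mathbb R^D,\ v_0\in\mathbb R\}\subset\mathcal L_2([0,1]^D).$$

Then $\Sigma_{n,M}(P_D(\sigma))$ consists of the one-hidden-layer networks with $n$ units, arbitrary input weights and biases, and output weights of absolute sum at most $M$. In this section $p=2$, $d=2D$ and $\alpha=\frac12+\frac1{2D}$. Constants may depend on $D$ and $\sigma$.

Polynomial bounds on covering numbers of perceptrons go back to Makovoz [14]. To apply Theorem 4.4 we need the exact degree.

**Proposition 5.1** *(i) Let $\sigma=\vartheta$, or let $\sigma$ be a Lipschitz sigmoidal with $|\sigma'(t)|\le C(1+|t|)^{-2}$ almost everywhere. Then $cov_\varepsilon(P_D(\sigma))=\mathcal O(\varepsilon^{-2D})$.*

*(ii) Let $\beta>0$, and let $\sigma$ be a Lipschitz sigmoidal with $|\sigma(t)-\vartheta(t)|=\mathcal O((\log|t|)^{-1/\beta})$ as $|t|\to\infty$. Then $\log cov_\varepsilon(P_D(\sigma))=\mathcal O(\varepsilon^{-\beta})$.*

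**Proof.** Write the perceptrons as $g_{\lambda,z}(x)=\sigma(\lambda\,z\cdot\bar x)$, where $\bar x=(x,1)$, $\lambda\ge0$, and $z=(v,v_0)$ is a unit vector of $\mathbb R^{D+1}$. Uniformly in $z$,

$$vol\{x\in[0,1]^D:|z\cdot\bar x|\le t\}\le Ct\qquad(t>0). \tag{5.1}$$

Indeed, if $\sum_{i=1}^D|v_i|\le1/4$, then $|z\cdot\bar x|\ge1/2$ on the cube. Otherwise $|v_i|\ge1/(4D)$ for some $i\ge1$, and we integrate first in $x_i$.

(i) From (5.1),

$$\int_{[0,1]^D}(1+\lambda|z\cdot\bar x|)^{-2}\,dx\le\frac C{1+\lambda}.$$

Let $\sigma$ be Lipschitz, and put $y=z\cdot\bar x$, which is bounded. The derivative of $g_{\lambda,z}(x)$ in $\lambda$ has absolute value at most

$$C|y|(1+\lambda|y|)^{-2}\le C(1+\lambda)^{-1}(1+\lambda|y|)^{-1}.$$

Its derivative as $z$ moves along a great circle at unit speed has absolute value at most $C\lambda(1+\lambda|y|)^{-1}$. The $\mathcal L_2$ norms of these two bounds are at most $C(1+\lambda)^{-3/2}$ and $C(1+\lambda)^{1/2}$, respectively. By Minkowski's inequality, integrating them along a path of parameters bounds the distance between its endpoints.

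Consider a range $\Lambda\le1+\lambda\le2\Lambda$, where $\Lambda=2^i\le\varepsilon^{-2}$. Take a grid of mesh $\varepsilon\Lambda^{3/2}\le\Lambda$ in $\lambda$ and of mesh $\varepsilon\Lambda^{-1/2}$ in $z$. It gives a $C\varepsilon$-net for this range with at most $C\varepsilon^{-D-1}\Lambda^{(D-1)/2}$ points. Since $D\ge2$, the sum over $i$ is $\mathcal O(\varepsilon^{-2D})$.

If $1+\lambda>\varepsilon^{-2}$, integration in $\lambda$ shows that $g_{\lambda,z}$ is within $C\varepsilon$ of $g_{\varepsilon^{-2}-1,z}$. This proves (i) for Lipschitz $\sigma$. Heaviside perceptrons are $\mathcal L_2$ limits of logistic ones, so (i) holds for $\vartheta$ too.

(ii) Let $\Lambda=\varepsilon^{-2}\exp(\varepsilon^{-\beta})$. For $\lambda\ge\Lambda$, we have $|g_{\lambda,z}-g_{\Lambda,z}|\le C\varepsilon$ wherever $|z\cdot\bar x|>\varepsilon^2$. By (5.1), $\|g_{\lambda,z}-g_{\Lambda,z}\|\le C\varepsilon$. As $\sigma$ is Lipschitz, the perceptrons with $\lambda\le\Lambda$ have a $C\varepsilon$-net of at most $(C\Lambda/\varepsilon)^{D+1}$ points. □

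Siegel and Xu [19, Theorem 1] proved that, in $\mathcal L_2$ of a ball of $\mathbb R^D$, the closed symmetric convex hull of the Heaviside perceptrons has entropy numbers at least $cN^{-1/2-1/(2D)}$. The same bound holds on the cube, since restriction to the inscribed ball does not increase distances.

By Proposition 5.1 (i) and Theorem 4.4, $B_{P_D(\vartheta)}$ therefore has capacity of order $\alpha$. For every sigmoidal $\sigma$, dominated convergence gives $P_D(\vartheta)\subseteq cl\,P_D(\sigma)$, so $B_{P_D(\sigma)}$ has this capacity as well. Theorem 4.4 and Corollary 4.3 now give the following bounds.

**Corollary 5.2** *For $\sigma$ as in Proposition 5.1 (i) and all $n,M\ge1$,*

$$c\,\big(n\log(2M)\big)^{-\frac12-\frac1{2D}}\le\delta_{n,M}(P_D(\sigma))\le C\,n^{-\frac12-\frac1{2D}}.$$

*For $\sigma$ as in Proposition 5.1 (ii) with $\beta<2D/(D+1)$,*

$$\delta_n(P_D(\sigma))\ge c\,n^{-\frac12-\frac1{2D-(D+1)\beta}}.$$

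The first statement includes the logistic, ramp and normalized arctangent sigmoidals. For each fixed $M$ it gives the exact order of the error, where [19], [20] give the exponent. It does require a bound on the output weights; see [15] for lower bounds with a logarithmic loss that do not. The second statement requires neither polynomial covering numbers nor bounded variation of $\sigma$. We do not claim that it is sharp for perceptrons.
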